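# Finding Heavy Hitters When the Noise Has Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batman, Impagliazzo, Murray and Paturi studied how to list the strings of probability at least $\epsilon$ under an arbitrary distribution on $\{0,1\}^n$, given samples with randomly flipped bits. Their bound on the list size is independent of $n$ only for fully independent flips. We determine what happens with less independence. Fix a known flip probability $0<\nu<1/2$, and suppose that, given the clean string, the flips are $T$-wise independent but otherwise arbitrary. For every $T\ge2$, the smallest list size that works for all $n$ is $(1/\epsilon)^{\Theta(1+\log(1/\epsilon)/T)}$. For $2\le T=o(\log(1/\epsilon))$ we also find the leading constant: the logarithm of the optimal list size is
$$(1+o(1))\cdot\frac{2(T+1)}{\lfloor (T+1)^2/4\rfloor}\cdot\frac{\ln^2(1/\epsilon)}{(1-2\nu)\ln\frac{1-\nu}{\nu}}.$$
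The lower bounds hold for any number of samples. The upper bounds come from an algorithm whose running time is polynomial in $n$ and the bound on the list size. Thus enumeration in time $\mathrm{poly}(n,1/\epsilon)$ is possible exactly when $T=\Omega(\log(1/\epsilon))$. For $T=1$ and small $\epsilon$, the list must grow with $n$.

**Keywords:** Population Recovery, Enumeration of Heavy Hitters, Limited Independence.

## 1 Introduction

Suppose that you are looking for the common variants of a gene in a sample of pond water. Your sequencer makes mistakes, so you have calibrated it. You know how often it misreads a position, and you have checked that its mistakes at any two positions are independent. With more effort you could check triples or quadruples. You could never check the joint law of the mistakes along a whole strand, which has exponentially many parameters. Meanwhile the water contains a vast number of rare variants. These can combine with the correlations you did not check to look like a common variant that is not there. How short a list can you write down and still be confident that it contains every common variant?

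This is the *enumeration* problem of Batman, Impagliazzo, Murray and Paturi [3]. Unlike population recovery [8, 18], it does not ask for probabilities, and one reason to study it is that it may tolerate errors that are only partly understood. For erasures, [3] confirms this: their polynomial time algorithm needs only $O(\log(1/\epsilon))$-wise independence. For bit flips they obtain a list of size $(1/\epsilon)^{O(\log\log(1/\epsilon))}$ under full independence. Without full independence, but with suitable tail bounds on the noise, their list has size $n^{O(\log(1/\epsilon))}$.

We give the trade-off between the independence of the flips and the size of the list. Pairwise independence already removes all dependence on $n$. The exponent of $1/\epsilon$ then falls in proportion to $1/T$, until it reaches a constant at $T=\Theta(\log(1/\epsilon))$.

### 1.1 Problem Definitions and Statements of Results

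**Underlying distribution.** There is an unknown distribution $D$ on $\{0,1\}^n$, with no restriction on its support. For $0<\epsilon\le1/e$, a *heavy hitter* is a string $x$ with $D(x)\ge\epsilon$.

**Error model.** Fix $0<\nu<1/2$. A sample is $y=x\oplus z$, where $x\sim D$. The noise is *$T$-wise independent* if, conditioned on any value of $x$, any $T$ or fewer bits of $z$ are independent, each equal to $1$ with probability $\nu$. The law of $z$ is otherwise unknown and may depend on $x$. Different samples are independent and identically distributed.

**Goal.** An *enumeration algorithm with list size $L$* is given $n,\nu,T,\epsilon$ and samples, and outputs at most $L$ strings. For every $D$ and every $T$-wise independent noise, its output must contain all heavy hitters with probability at least $2/3$.

Throughout the paper,
$$\ell=\ln\frac1\epsilon,\qquad \rho=1-2\nu,\qquad K=\rho\ln\frac{1-\nu}{\nu},\qquad \kappa=\kappa_T=\frac{2(T+1)}{\lfloor (T+1)^2/4\rfloor}.$$
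Here $K$ is the Kullback–Leibler divergence between a noisy $1$ and a noisy $0$. We have $\kappa_2=3$, $\kappa_3=2$, and $\frac8{T+1}\le\kappa_T\le\frac9{T+1}$ for all $T\ge2$.

Our main results are two matching bounds. In both, $\nu$ and $\gamma\in(0,1)$ are fixed, and $C$ depends only on $\nu$ and $\gamma$.

**Theorem 1.** *For all $n$, $\epsilon$ and $T\ge2$, there is an enumeration algorithm with list size*
$$L=\exp\Big((1+\gamma)\frac{\kappa_T\,\ell^2}{K}+C\ell\Big).$$
*It uses at most $C\epsilon^{-2-\gamma}\log^2(2n)$ samples and runs in time $\mathrm{poly}(n,L)$.*

**Theorem 2.** *For all $\epsilon$, $T\ge2$ and $n\ge T\epsilon^{-\kappa_T}$, every enumeration algorithm, whatever its time and number of samples, has list size at least*
$$\exp\Big((1-\gamma)\frac{\kappa_T\,\ell^2}{K}-C\ell\Big).$$

A distribution can have $\lfloor1/\epsilon\rfloor$ heavy hitters, so these theorems show that the optimal list size is $(1/\epsilon)^{\Theta(1+\ell/T)}$. As $\ell/T\to\infty$, its logarithm is $(1+o(1))\kappa_T\ell^2/K$. In that range Theorem 2 applies with $n=\mathrm{poly}(1/\epsilon)$. Hence time $\mathrm{poly}(n,1/\epsilon)$ is achievable if and only if $T=\Omega(\ell)$.

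The assumption $T\ge 2$ cannot be dropped.

**Theorem 3.** *Let $T=1$ and fix $\nu,\gamma$. If $\epsilon$ is small enough, and $n$ is large enough in terms of $\epsilon$, then the optimal list size lies between $n^{(1-\gamma)\ell/K}$ and $n^{(1+\gamma)\ell/K}$.*

The order of the exponent in Theorem 2 depends neither on large supports nor on noise that varies with $x$.

**Theorem 4.** *There are $c,C>0$, depending only on $\nu$, such that for all $\epsilon$, $T\ge2$ and $n\ge T\epsilon^{-1/T}$ the list size must be at least $\exp(c\ell^2/T-C\ell)$. This holds even under the promise that $D$ has support size at most $1/\epsilon$ and that the unknown noise $z$ is independent of $x$.*

In Section 4.4 we also show that $\Omega(\epsilon^{-2}\log n)$ samples are needed for any list of size at most $\sqrt n$, when $n$ is large. So the sample bound of Theorem 1 is close to optimal.

### 1.2 State-of-the-Art

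Population recovery was introduced by Dvir, Rao, Wigderson and Yehudayoff [8]. For independent erasures at any constant rate, Moitra and Saks [14] solved it in polynomial time. For independent flips and support size $k$, the dependence on $k$ was reduced from $k^{O(\log k)}$ by Wigderson and Yehudayoff [18], to $k^{O(\log\log k)}$ by Lovett and Zhang [12], to a polynomial by De, Saks and Tang [6]. Lovett and Zhang [13] also treat independent flips with unknown rates and small support.

For unrestricted support, De, O'Donnell and Servedio [5] and Polyanskiy, Suresh and Wu [17] showed that estimating the probability of one string to small constant accuracy takes $\exp(\Omega(n^{1/3}))$ samples, even with independent flips. So estimation does not give an efficient route to enumeration.

To our knowledge, the bounds of [3] quoted above are the best published ones for enumeration from noisy samples with unrestricted support. Theorem 1 improves both: it is polynomial for independent noise, and it is independent of $n$ for pairwise independent noise. Lists of dimension-free size also appear in the work of Chen, Compton, Kane and Li [4] on Gaussian mean estimation. There the inliers are exactly Gaussian and the goal is Euclidean approximation.

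**Sources of the techniques.** Our test multiplies unbiased estimators of a few bits by a cut-off on the other bits. This shape comes from the potential function of [3]. Identifying a string by positions where it is in the minority is an idea from partial identification [18]. Smoothing a threshold and expanding it in a Taylor series is a standard way to handle bounded independence [7, 11]. Lemma 2 uses the chain rule as in the proof of Mrs. Gerber's lemma [19]. Lemma 7 is a Fourier correction in the spirit of Alon, Goldreich and Mansour [1]. Lemma 9 follows a separation argument of Austrin and Håstad [2].

The main new steps are the weighting of the cut-off by a fractional power of the branching probabilities (Lemmas 3 and 4), and the extrapolation argument showing that the resulting exponent is optimal (Lemma 8).

## 2 Branch-and-Prune on Blocks

We use the branch-and-prune scheme of [8, 3], which is also familiar from the Goldreich–Levin algorithm [9]. To save samples, we double the length of the candidates at each step.

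Halve the set of positions repeatedly, obtaining a binary tree of depth $\lceil\log_2n\rceil$ whose nodes are intervals. We call these intervals *blocks*. A *target* on a block is the restriction of a heavy hitter to that block. Samples restricted to a block again have $T$-wise independent noise, and every target is a heavy hitter of the restricted distribution.

For each block we compute a list of at most $L_0$ strings containing all its targets. For a single position the list is $\{0,1\}$. For a larger block we *branch* by concatenating the strings on the lists of its two halves in all possible ways. We must then *prune* these at most $L_0^2$ candidates back to $L_0$ without losing a target.

## 3 The Enumeration Algorithm

Fix a small $\delta\in(0,1/10)$, to be chosen in terms of $\gamma$. All constants in this section depend only on $\nu$ and $\gamma$.

Pruning has two phases. Phase I uses only the marginal flip probabilities. It ensures that, if many candidates remain, then a constant fraction of them take very unlikely branches in the prefix tree of the candidates. Phase II tests the candidates on those branches.

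### 3.1 Phase I: Plausible Candidates

Let $\mathsf H$ denote binary entropy in nats. For $\nu<\nu'<1/2$, put
$$f(q)=\mathsf H\big(\nu'+(1-2\nu')q\big)-\mathsf H(\nu').$$
This is the mutual information between a bit of bias $q$ and a copy of it flipped with probability $\nu'$. The function $f$ is concave, $f(0)=0$, $f(1/2)>0$, and $f'(0)\to K$ as $\nu'\to\nu$. We can therefore fix a rational $\nu'$ and constants $q_0\in(0,1/2)$ and $c_0>0$ such that
$$f(q)\ge(1-\delta)Kq\quad(0\le q\le q_0),\qquad f(q)\ge c_0q\quad(0\le q\le 1/2).\tag{1}$$

Draw reference samples $y^1,\dots,y^t$ once and for all. A string $a$ on a block is *plausible* if there is a probability vector $(p^a_1,\dots,p^a_t)$, with all entries at most $2/(\epsilon t)$, such that
$$\sum_{j}p^a_j\,\mathbf 1[y^j_i\ne a_i]\le\nu'\qquad\text{for every position $i$ of the block.}$$
This can be checked by linear programming. Phase I discards the candidates that are not plausible.

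**Lemma 1.** *For a suitable $t=O(\epsilon^{-1}\log(n/\epsilon))$, with probability at least $9/10$ all targets on all blocks are plausible.*

*Proof.* There are at most $1/\epsilon$ heavy hitters. By Chernoff bounds and a union bound, with probability at least $9/10$ each of them is the source of at least $\epsilon t/2$ reference samples, and in each position at most a $\nu'$ fraction of those samples is flipped. Take $p^a$ uniform on those samples. ∎

Let $S$ be a set of $M$ strings on a block, and let $X$ be uniform on $S$. For $a\in S$ and a position $i$, let $b_i=b_i(a)$ be the less likely value of $X_i$ given $X_{<i}=a_{<i}$, taking $b_i=1$ in case of a tie. Let $q_i=q_i(a)\le1/2$ be its conditional probability. Both depend only on $a_{<i}$.

Call $i$ a *surprise* of $a$ if $a_i=b_i$. Given a threshold $0<\theta\le1/2$, call $i$ *light* if $0<q_i\le\theta$. Define
$$\Lambda(a)=\sum_{i\text{ a light surprise of }a}\ln\frac1{q_i}.$$
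The conditional probabilities of the bits of $a$ multiply to $1/M$, so $\Lambda(a)\le\ln M$.

**Lemma 2.** *If all strings in $S$ are plausible, then*
$$\ln M\le\mathbf E\,\Lambda(X)+\ln\frac2\epsilon\cdot\Big(\frac{\ln(1/\theta)}{(1-\delta)K}+C_1\Big),\qquad\text{where } C_1=\frac{1+\ln(1/q_0)}{c_0}.$$

*Proof.* Given $X$, draw an index $J$ from $p^X$. Each $p^a$ has divergence at most $\ln(2/\epsilon)$ from the uniform distribution on the indices. Hence $I(X;J)\le\ln(2/\epsilon)$.

Condition on a value of $X_{<i}$ with $q_i>0$. The channel from $X_i$ to $y^J_i$ has error probabilities $e_0,e_1\le\nu'$. It can be followed by a second channel that makes both error probabilities exactly $\nu'$. Indeed, the affine map sending $e_0$ to $\nu'$ and $1-e_1$ to $1-\nu'$ has slope in $(0,1]$ and maps $[0,1]$ into itself, so its values at $0$ and $1$ define such a channel. By data processing and the chain rule,
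$$\mathbf E\sum_if(q_i)\le\sum_iI(X_i;J\mid X_{<i})=I(X;J)\le\ln(2/\epsilon).\tag{2}$$

Next, $\mathsf H(q)\le q\ln(1/q)+q$. Considering the cases $q\le\theta$, $\theta<q\le q_0$ and $q>q_0$, we obtain from (1)
$$\mathsf H(q)\le\mathbf 1[q\le\theta]\,q\ln\frac1q+f(q)\Big(\frac{\ln(1/\theta)}{(1-\delta)K}+C_1\Big).$$
Put $q=q_i(X)$, sum over $i$, and take expectations. The left side becomes $\ln M$. The first term on the right becomes $\mathbf E\,\Lambda(X)$, since $i$ is a surprise with conditional probability $q_i$. Now apply (2). ∎

### 3.2 Phase II: Testing the Surprises

Let $T\ge2$, and set
$$d=\Big\lceil\frac{T+1}2\Big\rceil,\qquad m=\Big\lfloor\frac{T+1}2\Big\rfloor,\qquad\alpha=\frac12+\frac d{2(T+1)}.$$
Then $d+m=T+1$, $m\le d\le2m$, and both $d$ and $m+1$ are at most $T$. The exponent $\alpha$ is chosen so that
$$(1-\alpha)d=\Big(\alpha-\frac12\Big)m=\frac1\kappa.\tag{3}$$
Define the threshold $\theta$ by
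$$\theta^{1/\kappa}=\epsilon\,C_0^{-T},$$
where $C_0\ge2$ is a sufficiently large constant. Then $\theta\le1/2$ and $\ln(1/\theta)\le\kappa\ell+9\ln C_0$.

Read $a\in S$ from left to right, adding up $\ln(1/q_i)$ over its light surprises. Let $\tau(a)$ be the first position where this sum reaches $d\ln(1/\theta)$, or $\infty$ if it never does. Let $A=A(a)$ be the set of light surprises $i\le\tau(a)$, and let $R=R(a)$ be the set of the other light positions $i\le\tau(a)$. Each light surprise contributes at least $\ln(1/\theta)$, so $|A|\le d$. Call $a$ *testable* if
$$\tau(a)<\infty\qquad\text{and}\qquad\sum_{i\in R}q_i\le d/\delta.$$

For a sample $y$ with clean string $x$, put
$$u_i=\mathbf 1[x_i=b_i],\qquad v_i=\frac{\mathbf 1[y_i=b_i]-\nu}{\rho}.$$
Then $\mathbf E[v_i\mid x]=u_i$ and $|v_i|\le1/\rho$.

Our cut-off is $h(s)=\mathbf P[d+U_1+\dots+U_m\ge s]$, where the $U_j$ are independent and uniform on $[0,1]$. It equals $1$ for $s\le d$ and $0$ for $s\ge2d$. Differentiating a convolution with the uniform density on $[0,1]$ gives a difference of two values. Consequently $h^{(m-1)}$ exists and is $2^{m-1}$-Lipschitz.

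The test for $a$ is
$$G_a(y)=\prod_{i\in A}v_i\cdot h\Big(\sum_{i\in R}q_i^\alpha v_i\Big).$$
Let $W_a(x)=\sum_{i\in R}q_i^\alpha u_i$. Say that $x$ *imitates* $a$ if $u_i=1$ for all $i\in A$ and $W_a(x)\le3d$. The next lemma says that the test responds only to imitators.

**Lemma 3.** *Let $a$ be testable. For every $x$ and every $T$-wise independent noise,*
$$-\frac\epsilon8\le\mathbf E[G_a\mid x]\le\mathbf 1[x\text{ imitates }a]+\frac\epsilon8.$$
*Moreover, $\mathbf E[G_a\mid x=a]\ge1-\epsilon/8$.*

*Proof.* Condition on $x$. Write $W=W_a(x)$ and $Z=\sum_{i\in R}q_i^\alpha(v_i-u_i)$, so that the argument of $h$ is $W+Z$. The $i$th term of $Z$ is centered and ranges over an interval of length $q_i^\alpha/\rho$. The squares of these lengths sum to
$$\sigma^2\le\frac{\theta^{2\alpha-1}d}{\delta\rho^2}.$$

Let $m'$ be the even number in $\{m,m+1\}$. Since $m'\le T$, the moment $\mathbf EZ^{m'}$ is the same as under full independence. By symmetrization and Khintchine's inequality it is at most $(m'\sigma^2)^{m'/2}$. Using $m',d\le2m$ and (3), we get
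$$\mathbf E|Z|^m\le(m'\sigma^2)^{m/2}\le m^m\xi,\qquad\text{where }\ \xi=\Big(\frac2{\rho\sqrt\delta}\Big)^m\epsilon\,C_0^{-T}.$$
In particular, $\mathbf P[|Z|>d]\le\xi$.

Let $p$ be the Taylor polynomial of degree $m-1$ of $s\mapsto h(W+s)$ at $0$. Then
$$\mathbf E|h(W+Z)-p(Z)|\le\frac{2^m}{m!}\mathbf E|Z|^m\le(2e)^m\xi.$$
Every monomial of $\prod_{i\in A}v_i\cdot p(Z)$ involves at most $d+m-1=T$ positions, and $A$ is disjoint from $R$. So its expectation is $\prod_{i\in A}u_i\cdot\mathbf E\,p(Z)$. It follows that
$$\Big|\mathbf E\,G_a-\prod_{i\in A}u_i\cdot\mathbf E\,h(W+Z)\Big|\le(\rho^{-d}+1)(2e)^m\xi.$$

The quantity $\prod_{i\in A}u_i\cdot\mathbf E\,h(W+Z)$ always lies in $[0,1]$. If $x$ does not imitate $a$, then either the product vanishes or $W>3d$, so the quantity is at most $\xi$. If $x=a$, then the product is $1$ and $W=0$, so the quantity is at least $1-\xi$.

In each case the total error is at most
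$$3\rho^{-d}(2e)^m\xi\le3\epsilon\Big(\frac{4e}{\rho^2\sqrt\delta\,C_0}\Big)^T,$$
which is at most $\epsilon/8$ when $C_0$ is large. ∎

We next show that no string imitates many candidates. This is why the support of $D$ plays no role.

**Lemma 4.** *For every string $x$ on the block,*
$$\mathbf P_X[\tau(X)<\infty\text{ and }x\text{ imitates }X]\le\delta\epsilon/8.$$

*Proof.* Reveal $X$ one bit at a time and maintain a product $\Phi$, initially $1$. At each light position $i\le\tau(X)$ with $x_i=b_i$, multiply $\Phi$ by $q_i^{\alpha-1}$ if $i$ is a surprise, and by $\exp(-2q_i^\alpha)$ otherwise.

Whether position $i$ contributes a factor is determined by $X_{<i}$. The conditional expectation of the factor is at most $s+e^{-2s}$, where $s=q_i^\alpha\le3/4$. This convex function of $s$ is at most $1$ at both ends of $[0,3/4]$, hence throughout. Therefore $\mathbf E\,\Phi\le1$.

On the event in the statement,
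$$\Phi=e^{-2W_X(x)}\prod_{i\in A}q_i^{\alpha-1}\ge e^{-6d}\,\theta^{-(1-\alpha)d}.$$
By Markov's inequality and (3), the event has probability at most $e^{6d}\epsilon\,C_0^{-T}$. This is at most $\delta\epsilon/8$ when $C_0$ is large. ∎

A *round* of Phase II estimates $\mathbf E\,G_a(y)$ to within $\epsilon/8$ for every testable $a\in S$. It deletes those whose estimate is below $\epsilon/2$. The prefix tree and the tests are recomputed for each round. Define $L_0$ by
$$(1-3\delta)\ln L_0=d\ln\frac1\theta+\ln\frac2\epsilon\cdot\Big(\frac{\ln(1/\theta)}{(1-\delta)K}+C_1\Big).\tag{4}$$

**Lemma 5.** *Suppose that $S$ consists of $M>L_0$ plausible strings and that the estimates are accurate. Then a round deletes at least $\delta M$ strings and no target.*

*Proof.* By Lemma 3, a testable target has $\mathbf E\,G_a\ge\epsilon-\epsilon/8$. So no target is deleted.

If $\tau(a)=\infty$ then $\Lambda(a)<d\ln(1/\theta)$. Hence
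$$\mathbf E\,\Lambda(X)\le d\ln(1/\theta)+\mathbf P[\tau(X)<\infty]\ln M.$$
Together with Lemma 2, (4) and $M>L_0$, this gives $\mathbf P[\tau(X)<\infty]\ge3\delta$.

The event that $i$ is light and $i\le\tau(X)$ is determined by $X_{<i}$. Thus $\mathbf E\sum_{i\in A\cup R}q_i=\mathbf E|A|\le d$. By Markov's inequality, at least $2\delta M$ candidates are testable.

Finally, average Lemma 4 over a clean string $x$ drawn from the restriction of $D$. By Markov's inequality, at most $\delta M$ testable candidates are imitated with probability more than $\epsilon/8$. Every other testable candidate has $\mathbf E\,G_a\le\epsilon/4$ by Lemma 3, and is deleted. ∎

### 3.3 Proofs of the Upper Bounds

*Proof of Theorem 1.* Let $\gamma'=\min\{1,\gamma/(4\ln(1/\rho))\}$. If $T>\max\{2,\lfloor\gamma'\ell\rfloor\}$, lower $T$ to that value. The noise is still $T$-wise independent, and the new value satisfies $\kappa_T\ell^2\le9\ell/\gamma'$, which is absorbed in $C\ell$. So we may assume $T\le\max\{2,\gamma'\ell\}$.

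Now $d\ln(1/\theta)=O(\ell)$, and (4) gives
$$\ln L_0\le\frac{\kappa\ell^2}{(1-\delta)(1-3\delta)K}+O(\ell).$$
For $\delta$ small enough and $C$ large enough, $L_0\le L$.

Process the blocks from the deepest level upwards. On each block, branch, apply Phase I, and run rounds of Phase II until at most $L_0$ candidates remain. By Lemma 5, $\lceil\delta^{-1}\ln L_0\rceil$ rounds suffice if the estimates are accurate. If they do not suffice, stop and output the empty list.

Use a fresh batch of samples for each level and round, shared by all blocks of that level. We have $|G_a|^2\le\rho^{-2T}=O(\epsilon^{-\gamma/2})$, and there are $O(nL_0^2\ln L_0)$ estimates in all. By Hoeffding's inequality, batches of size $O(\epsilon^{-2-\gamma/2}\log(nL_0))$ make all estimates accurate with probability at least $9/10$. With Lemma 1, the algorithm succeeds with probability at least $4/5$.

There are $O(\log(2n)\ln L_0)$ batches, and $\ln L_0=O(\ell^2)$. This gives the sample bound. The linear programs and the tests take time $\mathrm{poly}(n,L)$. It is enough to evaluate $G_a$ to within $\epsilon/100$, since the deletion threshold has that much slack. ∎

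*Proof of the upper bound in Theorem 3.* Lemmas 1 and 2 need only $T=1$. Take $\theta=1/n$ with $n\ge3$. Each position contributes at most $\theta\ln(1/\theta)$ to $\mathbf E\,\Lambda(X)$, so $\mathbf E\,\Lambda(X)\le\ln n$. By Lemma 2, the number of plausible strings on any block is at most
$$n^{1+\ln(2/\epsilon)/((1-\delta)K)}\,(2/\epsilon)^{C_1}.$$
This is at most $n^{(1+\gamma)\ell/K}$ for small $\delta$, small $\epsilon$ and large $n$. So Phase I alone suffices. ∎

## 4 Lower Bounds on Enumeration

We construct a single law for the samples that has many explanations, each with a different heavy hitter. Again $\delta\in(0,1/10)$ is fixed, and constants depend only on $\nu$ and $\delta$.

We use one outside result, the hypercontractive inequality [15, Theorem 10.21]. If $g$ is a polynomial of degree at most $t$ in independent bits, each of which takes each value with probability at least $\nu$, then
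$$\|g\|_r\le(r/\nu)^{t/2}\|g\|_2\qquad(r\ge2).\tag{5}$$

### 4.1 Legal Measures

All measures are on $\{0,1\}^n$, and inequalities between them are pointwise. We write $\|\lambda\|$ for the mass of a nonnegative measure $\lambda$, and $\mathbf 1_x$ for the unit mass at $x$. Let $N_x$ be the law of $x$ after fully independent noise.

- A signed measure is *null* if every polynomial of degree at most $T$ has integral zero against it.
- A nonnegative measure $\lambda$ is *$x$-legal* if $\lambda-\|\lambda\|N_x$ is null. Equivalently, it is a multiple of the law of $x$ after some $T$-wise independent noise.
- A measure is *legal* if it is a sum, over strings $x$, of $x$-legal measures.

Write $\mu\preceq\lambda$ if $\lambda-\mu$ is legal. Such relations can be added and multiplied by nonnegative numbers. Directly from the definitions,
$$\text{if $\sigma$ is null, $\lambda$ is $x$-legal and $|\sigma|\le\lambda$, then }\pm\sigma\preceq\lambda.\tag{6}$$

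**Lemma 6.** *Let $P$ be a nonnegative measure with $\|P\|\le1/\epsilon$. Suppose that for each $a$ in a set $\mathcal F$ there is an $a$-legal probability measure $Q_a\preceq P$. Then every enumeration algorithm has list size at least $\frac23|\mathcal F|$.*

*Proof.* Write $P=Q_a+\sum_x\lambda_x$, where $\lambda_x$ is $x$-legal. This exhibits $P/\|P\|$ as the law of a sample from an instance in which $a$ has probability at least $1/\|P\|\ge\epsilon$. On this one law, the algorithm must therefore output each $a\in\mathcal F$ with probability at least $2/3$. ∎

A lower bound of this kind for length $n$ also holds for all greater lengths: append zeros and give them independent noise.

Put $V_n=\nu^{-T}\sum_{i\le T}\binom ni$. For $n\ge T$ we have $V_n\le(en/(\nu T))^T$.

**Lemma 7.** *For every nonnegative measure $\lambda$ and every $x$, there is an $x$-legal measure $\lambda^+\ge\lambda$ of mass $V_n\|\lambda\|$.*

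*Proof.* Let $\chi_S$, for $S\subseteq[n]$, be the orthonormal product basis for $N_x$. It satisfies $|\chi_S|\le\nu^{-|S|/2}$. Let $p=\sum_{|S|\le T}\big(\int\chi_S\,d\lambda\big)\chi_S$. Then $|p|\le V_n\|\lambda\|$, and $\lambda-pN_x$ is null. Take $\lambda^+=\lambda+(V_n\|\lambda\|-p)N_x$. ∎

Let $\beta_0$ and $\beta_1$ be the laws of a noisy $0$ and a noisy $1$. Put $\Delta=\beta_1-\beta_0$ and $\beta_s=\beta_0+s\Delta$. The measure $\Delta$ has total mass zero, and $|\Delta|\le\beta_s/\nu$ for $0\le s\le1$.

For $B\subseteq[n]$, let $\Delta_{B,x}$ be the product measure with factor $\Delta$ at each position of $B$, and factor $\beta_{x_i}$ at each other position $i$. It is null when $|B|>T$. If $A$ is the set of ones of a string $a$, then
$$N_a=\sum_{B\subseteq A}\Delta_{B,0}.\tag{7}$$

### 4.2 Hiding the Low-Order Terms

The terms of (7) with $|B|>T$ are null and can be attributed to the noise. The terms with $1\le|B|\le T$ must be cancelled by other strings of the population. The next lemma bounds the mass this takes.

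**Lemma 8.** *Let $T\ge2$ and $n=kT$, where $k\ge2$ is an integer. For each $1\le j\le T$ there is a legal measure $P_j$ such that $\Delta_{B,0}\preceq P_j$ for all $B$ of size $j$, and*
$$\|P_j\|\le C_3^T\,k^{(1+\delta)/\kappa}$$
*for a constant $C_3$.*

*Proof.* In this proof let $m=T+1-j$. Let $\mathcal B_s$ be the law of $n$ independent bits of bias $s$. For $|B|=j$, define
$$F_B(s)=\mathbf E_{x\sim\mathcal B_s}\Delta_{B,x},\qquad\sigma_{B,x}=\sum_{S\subseteq[n]\setminus B,\ |S|=m}\Delta_{B\cup S,x}.$$
The measure $F_B(s)$ has factor $\Delta$ on $B$ and factor $\beta_s$ elsewhere. Hence
$$F_B(0)=\Delta_{B,0},\qquad\frac{F_B^{(m)}(s)}{m!}=\mathbf E_{x\sim\mathcal B_s}\sigma_{B,x}.$$
Each $\sigma_{B,x}$ is null, because $j+m=T+1$. We bound the values of $F_B$ away from $0$, then bound its $m$th derivative, and then extrapolate to $0$.

**Values.** Let $0<s\le1/2$. Expanding $\Delta=\beta_1-\beta_0$ writes $F_B(s)$ as $\sum_xc(x)N_x$, with $|c(x)|\le s^{-j}\mathcal B_s(x)$. Since $\beta_s^{\otimes n}=\sum_x\mathcal B_s(x)N_x$, this measure is legal and
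$$\pm F_B(s)\preceq s^{-j}\beta_s^{\otimes n}.\tag{8}$$

**The derivative.** Let $g$ be the density of $\sigma_{B,x}$ with respect to $N_x$. It is a sum of at most $\binom nm\le e^Tk^m$ orthogonal terms, each of degree $T+1$ and bounded by $\nu^{-(T+1)}$. Take $r=18/\delta$. By (5), $\|g\|_r\le C_2^Tk^{m/2}$ for a constant $C_2$.

Put $\Gamma=C_2^Tk^{m/2+\delta/\kappa}$. Since $\kappa\le9/T$,
$$\big\|(|\sigma_{B,x}|-\Gamma N_x)_+\big\|\le\frac{\|g\|_r^r}{\Gamma^{r-1}}\le\Gamma k^{-18/\kappa}\le\Gamma k^{-2T}.$$
Let $\lambda_x$ be the sum of these excess measures over all $B$ of size $j$. There are at most $V_n\le(ek/\nu)^T$ such sets. By Lemma 7, the measure $\Omega_x=\Gamma N_x+\lambda_x^+$ is $x$-legal, and its mass is at most
$$\Gamma\,(1+V_n^2k^{-2T})\le\Gamma\,\big(1+(e/\nu)^{2T}\big).$$
It does not depend on $B$, and it dominates every $|\sigma_{B,x}|$. By (6),
$$\pm\frac{F_B^{(m)}(s)}{m!}\preceq\mathbf E_{x\sim\mathcal B_s}\Omega_x.\tag{9}$$

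**Extrapolation.** Let $\pi=\frac14k^{-m/(2(T+1))}$, and let $\pi_l=(1+l/m)\pi$ for $0\le l<m$. Let $c_l$ be the Lagrange coefficients for which $p(0)=\sum_lc_l\,p(\pi_l)$ whenever $\deg p<m$. They satisfy
$$\sum_l|c_l|\le\sum_l\frac{(2m)^{m-1}}{l!\,(m-1-l)!}=\frac{(4m)^{m-1}}{(m-1)!}\le(4e)^m.$$
Let $\omega_l$ be the probability distribution on $[0,\pi_l]$ with density $m(\pi_l-s)^{m-1}/\pi_l^m$. Apply the interpolation identity to the Taylor polynomial of $F_B$ of degree $m-1$ at $0$. Taylor's formula with integral remainder gives
$$F_B(0)=\sum_lc_l\Big(F_B(\pi_l)-\pi_l^m\,\mathbf E_{s\sim\omega_l}\frac{F_B^{(m)}(s)}{m!}\Big).$$
By (8) and (9), $F_B(0)\preceq P_j$, where
$$P_j=\sum_l|c_l|\Big(\pi_l^{-j}\beta_{\pi_l}^{\otimes n}+\pi_l^m\,\mathbf E_{s\sim\omega_l}\mathbf E_{x\sim\mathcal B_s}\Omega_x\Big).$$

The choice of $\pi$ balances the two terms:
$$\pi_l^{-j}\le4^jk^{jm/(2(T+1))},\qquad\pi_l^m\,k^{m/2}\le k^{jm/(2(T+1))}.$$
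Since $j+m=T+1$, we have $jm/(2(T+1))\le1/\kappa$. The bound on $\|P_j\|$ follows. ∎

### 4.3 Hiding a Whole String

If $a$ has weight $w$, then the ratio $N_a/N_0$ is about $e^{Kw}$ at a typical noisy copy of $a$, but its maximum is much larger. Limited independence lets us remove the atypical copies.

**Lemma 9.** *There is a constant $c_1>0$ such that, if $1\le T\le c_1w$, then every string $a$ of weight $w$ has an $a$-legal probability measure $Q_a\le e^{(1+\delta)Kw}N_0$.*

*Proof.* It is enough to construct the measure on the $w$ ones of $a$, and then take its product with $\beta_0$ on the other positions. Write $\mathrm{KL}$ for the divergence between two biases, so that $\mathrm{KL}(1-\nu\|\nu)=K$. Choose $0<\eta<\nu$ such that $\mathrm{KL}(s\|\nu)\le(1+\delta/2)K$ whenever $|s-(1-\nu)|\le\eta$.

Let $\mathcal W\subseteq\{0,1\}^w$ be the set of strings whose fraction of ones is within $\eta$ of $1-\nu$. Under $\beta_1^{\otimes w}$ we have $\mathbf P[\mathcal W^c]\le2e^{-2\eta^2w}$.

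We claim that some distribution on $\mathcal W$ has the same moments of degree at most $T$ as $\beta_1^{\otimes w}$. If not, a separating hyperplane gives a polynomial $g$ of degree at most $T$ that is positive on $\mathcal W$ and has mean zero under $\beta_1^{\otimes w}$. Then
$$\tfrac12\|g\|_1=\mathbf E\max(-g,0)\le\|g\|_2\,\mathbf P[\mathcal W^c]^{1/2}.$$
Hölder's inequality gives $\|g\|_2^3\le\|g\|_1\|g\|_4^2$, so (5) yields $\|g\|_2\le(4/\nu)^T\|g\|_1$. Hence $\mathbf P[\mathcal W^c]\ge\frac14(\nu/4)^{2T}$. This is a contradiction when $c_1$ is small.

Average the resulting distribution over all permutations of the positions. It is then uniform on each weight class. Under $\beta_0^{\otimes w}$, the class of weight $sw$ has mass at least $e^{-w\,\mathrm{KL}(s\|\nu)}/(w+1)$. So our distribution has density at most $(w+1)e^{(1+\delta/2)Kw}$ with respect to $\beta_0^{\otimes w}$. This is at most $e^{(1+\delta)Kw}$ when $c_1$ is small, because $w\ge1/c_1$. ∎

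**Lemma 10.** *Let $1\le T\le c_1w$ and $w\le n$. Suppose that $P_1,\dots,P_T$ are legal measures of mass at most $\mu$, where $\mu\ge1$, and that $\Delta_{B,0}\preceq P_{|B|}$ whenever $1\le|B|\le T$. If*
$$e^{(1+\delta)Kw}+3V_w\,\mu\le1/\epsilon,\tag{10}$$
*then every enumeration algorithm has list size at least $\frac23\binom nw$.*

*Proof.* Let $a$ have weight $w$ and set of ones $A$, and take $Q_a$ from Lemma 9. By (7),
$$\sigma=Q_a-\sum_{B\subseteq A,\ |B|\le T}\Delta_{B,0}$$
is null. It satisfies $|\sigma|\le(e^{(1+\delta)Kw}+V_w)N_0$. Using (6) and $\Delta_{\emptyset,0}=N_0$, we get
$$Q_a\preceq P:=\big(e^{(1+\delta)Kw}+V_w+1\big)N_0+\sum_{j=1}^T\binom wjP_j.$$
The measure $P$ is the same for every $a$, and its mass is at most the left side of (10). Apply Lemma 6. ∎

*Proof of Theorem 2.* Put $u=\ell/T$. If $u$ is below a constant $u_0$, then $\kappa\ell^2/K\le9u_0\ell/K$, and the bound is trivial for large $C$. So we may assume that $u$, and hence $\ell$, exceeds any required constant. Set
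$$w=\lfloor(1-2\delta)\ell/K\rfloor,\qquad k=\lfloor e^{(1-2\delta)\kappa\ell}\rfloor.$$
It suffices to treat $n=kT$, which is at most $T\epsilon^{-\kappa}$.

For large $u$ we have $T\le c_1w$ and $w\ge(1-3\delta)\ell/K$. Since $\kappa\ell\ge4u$, we also have $k\ge2$ and
$$\ln(n/w)\ge(1-2\delta)\kappa\ell-\ln2-\ln(u/K)\ge(1-3\delta)\kappa\ell.$$
In particular $w\le n$.

Take the measures $P_j$ of Lemma 8. As $(1+\delta)(1-2\delta)\le1-\delta$, the left side of (10) is at most
$$e^{(1-\delta)\ell}\Big(1+3\Big(\frac{C_3\,e\,u}{\nu K}\Big)^{\ell/u}\Big).$$
This is at most $e^\ell$ for large $u$. By Lemma 10, the list size is at least
$$\frac23\Big(\frac nw\Big)^w\ge\frac23\exp\Big((1-3\delta)^2\frac{\kappa\ell^2}K\Big).$$
Take $\delta=\gamma/11$. ∎

*Proof of the lower bound in Theorem 3.* For $T=1$ we can find $P_1$ with mass independent of $n$. Let $\mathcal U=\beta_{1/2}^{\otimes n}$ be the uniform distribution. Let $|B|=1$, and define $F_B$ as in Lemma 8. The argument for (8) gives $F_B(1/2)\preceq2\,\mathcal U$.

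The difference $F_B(0)-F_B(1/2)$ is a product of two measures of total mass zero, one on $B$ and one on its complement. So it is null for $T=1$. In absolute value it is at most $\nu^{-1}(N_0+\mathcal U)$. The measure
$$\lambda=N_0+\mathcal U+\Big(\frac1{2\nu}-1\Big)\mathbf 1_0$$
is $0$-legal, because after normalization every bit has mean $\nu$. By (6),
$$\Delta_{B,0}\preceq P_1:=2\,\mathcal U+\lambda/\nu,$$
and $P_1$ has constant mass.

Take $w=\lfloor(1-2\delta)\ell/K\rfloor$. The left side of (10) is at most $e^{(1-\delta)\ell}+O(\ell)$, which is at most $e^\ell$ for small $\epsilon$. The list size is therefore at least $\frac23\binom nw$. This is at least $n^{(1-\gamma)\ell/K}$ for $\delta=\gamma/11$, small $\epsilon$ and large $n$. ∎

### 4.4 Restricted Instances

*Proof of Theorem 4.* As before, we may assume that $\ell/T$ exceeds a large constant. Let $r=(1-\nu)/\nu$, and set
$$k=\lfloor e^{\ell/(2T)}\rfloor,\qquad n=kT,\qquad w=\Big\lfloor\frac{\ell}{4\ln(2+r)}\Big\rfloor.$$
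Then $T<w\le n$, and at most $(ek)^T\le e^T\epsilon^{-1/2}$ strings have weight at most $T$.

Let $*$ denote convolution with respect to $\oplus$, and put $\|g\|_*=\sum_x|g(x)|\,r^{|x|}$. This norm is submultiplicative under convolution. Since $N_x\le r^{|x|}N_0$, we have $|g*N_0|\le\|g\|_*N_0$.

Let $e_i$ be the $i$th unit vector, and let $E_B$ be the convolution of the measures $\mathbf 1_{e_i}-\mathbf 1_0$ over $i\in B$. Then $E_B*N_0=\Delta_{B,0}$. For a string $a$ of weight $w$ with set of ones $A$, define
$$H_a=\sum_{B\subseteq A,\ |B|>T}E_B=\mathbf 1_a-\sum_{B\subseteq A,\ |B|\le T}E_B.$$
The first expression shows that $H_a$ has total mass zero, that $H_a*N_0$ is null, and that $\|H_a\|_*\le(2+r)^w\le\epsilon^{-1/4}$. The second shows that $H_a-\mathbf 1_a$ is supported on strings of weight at most $T$, with entries at most $2^w\le\epsilon^{-1/4}$ in absolute value.

Let $D$ give mass $\epsilon^{3/4}$ to each nonzero string of weight at most $T$, and its remaining mass to $0$. Put $D_a=D+\epsilon H_a$. For large $\ell/T$,
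$$\|D_a-\mathbf 1_0\|_*\le2(er)^T\epsilon^{1/4}+\epsilon^{3/4}\le\tfrac12.$$
Thus $D_a$ is a probability distribution with $D_a(a)=\epsilon$, and its support has size at most $e^T\epsilon^{-1/2}+1\le1/\epsilon$. By the Neumann series, it has a convolution inverse with $\|D_a^{-1}\|_*\le2$. Define
$$Z_a=N_0-\epsilon\,H_a*D_a^{-1}*N_0.$$
The subtracted term is null, since translates of null measures are null. In absolute value it is at most $2\epsilon^{3/4}N_0\le N_0$. So $Z_a$ is the law of a $T$-wise independent noise vector.

Drawing $x\sim D_a$ and $z\sim Z_a$ independently gives samples with law
$$D_a*Z_a=(D_a-\epsilon H_a)*N_0=D*N_0,$$
which does not depend on $a$. As in Lemma 6, the list size is at least $\frac23(n/w)^w=\exp(\Omega(\ell^2/T))$. ∎

Finally, we justify the remark on sample complexity in Section 1.1. Let $i$ be uniform in $[n]$, let $D=(1-\epsilon)\mathbf 1_0+\epsilon\mathbf 1_{e_i}$, and let the noise be fully independent. For each $i$, the law of a sample has divergence at most $\epsilon^2\rho^2/(\nu(1-\nu))$ from $N_0$. Hence $t$ samples carry $O(t\epsilon^2)$ information about $i$. By Fano's inequality for lists, a list of size $L$ that contains $e_i$ with probability $2/3$ requires information at least $\frac23\ln(n/L)-\ln2$. For $L\le\sqrt n$ and large $n$, this gives $t=\Omega(\epsilon^{-2}\log n)$. See [10, 16] for Hoeffding's inequality and the information-theoretic facts used in this paper.
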